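\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\cM}{{\mathcal M}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\diag}{{\rm diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Restricted invertibility under a matroid constraint]{Restricted invertibility with weighted columns under a matroid constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Restricted invertibility theorems produce a well-invertible set of columns of a given size. We prove such a theorem in which the selected columns must form a basis of an arbitrary matroid, and we determine the exact threshold at which this is possible. If $a_1,\ldots,a_m$ are unit vectors, $\mu$ lies in the base polytope of a matroid, and $\sum_i\mu_ia_ia_i^T\preceq\theta I$ with $\theta<1/2$, then some basis $S$ satisfies $\sigma_{\min}(A_S)\geq1-\sqrt{2\theta}$. This is optimal within a factor $\sqrt2$ for every such $\theta$, and at $\theta=1/2$ there is no positive bound, even for partition matroids. The result follows from an estimate for arbitrary matrices and column weights in terms of ridge leverage scores. The proof is existential. It combines interlacing families with a second-order perturbation argument for real stable polynomials.
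\end{abstract}
\maketitle

\section{Introduction}

\subsection{Restricted invertibility}

Let $A=[a_1,\ldots,a_m]\in\R^{n\times m}$, and for $S\subseteq[m]=\{1,\ldots,m\}$ let $A_S$ consist of the columns with indices in $S$. The restricted invertibility principle of Bourgain and Tzafriri \cite{BT} supplies a large set $S$ for which $\sigma_{\min}(A_S)=\min_{\|v\|_2=1}\|A_Sv\|_2$ is bounded away from zero. Its weighted form concerns $A_SW_S$, where $W=\diag(w_1,\ldots,w_m)$ is invertible and $W_S$ is the principal submatrix indexed by $S$. Xie \cite{Xie} showed that for every $k\le{\rm rank}(A)$ and $\lambda>0$ some set $S$ of size $k$ satisfies
\begin{equation}\label{eq:xie}
\sigma_{\min}(A_SW_S)^2\geq\frac{\lambda}{\|W^{-1}\|_F^2}\bigg(\sum_j\frac{\sigma_j(A)^2}{\sigma_j(A)^2+\lambda}-(k-1)\bigg).
\end{equation}
This is the central inequality of \cite[Section 3]{Xie} after a change of variable, and both the rank bound and the stable rank bound of that paper are derived from it.

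In \eqref{eq:xie} every set of size $k$ is allowed. Suppose instead that the columns label the edges of a graph and $S$ must be a spanning tree, or that $S$ must also index a basis of a second matrix, possibly over another field. In general, suppose that $S$ must be a basis of a given matroid. The theorem of Rado and Edmonds \cite{Edmonds} says when there is a basis with $\sigma_{\min}(A_S)>0$, but it says nothing about the size of $\sigma_{\min}(A_S)$. We show that a bound of the form \eqref{eq:xie} holds for every matroid, and that the price of the constraint is exactly a factor $2$ in the rank.

\subsection{Our contribution}

Throughout the introduction, $\cM$ is a matroid on $[m]$ with rank function $r$ and rank $k\geq1$. No representability is assumed.

\subsubsection{Estimation in terms of ridge leverage scores}
For $\lambda>0$ put
$$
\tau_i(\lambda)=a_i^T(AA^T+\lambda I)^{-1}a_i .
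$$
These numbers add up to the sum over $j$ in \eqref{eq:xie}.

\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times m}$, let $W$ be diagonal and invertible, and let $\lambda>0$. Then $\cM$ has a basis $S$ such that
\begin{equation}\label{eq:main}
\sigma_{\min}(A_SW_S)^2\geq\lambda\cdot\min_F\frac{\sum_{i\notin F}\tau_i(\lambda)-2\,(k-r(F))}{\sum_{i\notin F}w_i^{-2}},
\end{equation}
where $F$ runs over the flats of $\cM$ other than $[m]$. The statement becomes false if $2$ is replaced by any smaller constant.
\end{theorem}

Every basis has at least $k-r(F)$ elements outside $F$. Thus \eqref{eq:main} is a quantitative condition of Hall type, which asks for two units of leverage for each element that has to be chosen.

\begin{remark}
For the uniform matroid, the minimum in \eqref{eq:main}, if positive, is attained at $F=\emptyset$. We then obtain \eqref{eq:xie} with $2k$ in place of $k-1$.
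\end{remark}

\subsubsection{Estimation in terms of the operator norm}
The base polytope of $\cM$ is the convex hull of the indicator vectors of its bases.

\begin{theorem}\label{thm:norm}
Let $0<\theta\leq1/2$.
\begin{enumerate}[(a)]
\item Suppose that $A$ has unit columns and that $\sum_i\mu_ia_ia_i^T\preceq\theta I$ for some $\mu$ in the base polytope of $\cM$. Then $\cM$ has a basis $S$ with
$$\sigma_{\min}(A_S)\geq1-\sqrt{2\theta}.$$
\item For every $\epsilon>0$ there are $A$, $\mu$ and a partition matroid $\cM$ satisfying the hypothesis of (a) such that every basis $S$ has
$$\sigma_{\min}(A_S)\leq\sqrt{1-\theta}-\sqrt\theta+\epsilon\leq\sqrt2\,\big(1-\sqrt{2\theta}\big)+\epsilon .$$
\end{enumerate}
\end{theorem}

Taking for $\mu$ the average of $N$ disjoint bases gives the following form of the Bourgain--Tzafriri theorem.

\begin{corollary}\label{cor:disjoint}
If $A$ has unit columns and $\cM$ has $N>2\|A\|_2^2$ pairwise disjoint bases, then some basis $S$ satisfies $\sigma_{\min}(A_S)\geq1-\sqrt{2/N}\,\|A\|_2$.
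\end{corollary}

For example, a $2N$-edge-connected graph has $N$ disjoint spanning trees. So if its edges carry unit vectors with $\|A\|_2^2<N/2$, then the vectors on some spanning tree satisfy this bound.

\begin{remark}
Apply Corollary \ref{cor:disjoint} to the vectors $a_i\otimes e_j$, $j\in[N]$, and to the matroid that allows one $j$ for each $i$. The result is a partition of all the columns of $A$ into $N$ well-invertible sets. This is the finite Feichtinger conjecture, one of the equivalent forms of the Kadison--Singer problem solved in \cite{MSS2}; see \cite{BCMS}. Hence, unlike \eqref{eq:xie}, Theorem \ref{thm:main} contains a statement of the strength of Kadison--Singer.
\end{remark}

\subsection{Related work}

Under a cardinality constraint alone, the theorem of \cite{BT} was extended and sharpened by Vershynin \cite{Ver}, Spielman and Srivastava \cite{SS}, and Marcus, Spielman and Srivastava \cite{MSS3}. Weighted columns were treated by Youssef \cite{You}, Naor and Youssef \cite{NY}, and Xie \cite{Xie}. For the uniform matroid and constant $\mu$, the bound of \cite{SS} reads $1-\sqrt\theta$. A general matroid therefore moves the threshold from $\theta=1$ to $\theta=1/2$.

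Partition constraints can be approached through mixed characteristic polynomials \cite{MSS2}. Bownik, Casazza, Marcus and Speegle \cite{BCMS} and Ravichandran and Leake \cite{RL} obtained explicit partition and paving bounds in this way, and a factor $2$ already appears in their sufficient conditions. Chen and Liu \cite{CL} proved restricted invertibility with a prescribed number of columns from each group. Our new points are the passage to all matroids with the factor $2$, and the necessity of that factor.

Anari and Oveis Gharan \cite{AO} extended the upper bound of \cite{MSS2} to strongly Rayleigh measures, which include random spanning trees. That approach needs a stable polynomial supported on the bases, and Br\"and\'en \cite{Bra} showed that the bases of the Fano matroid are not the support of any stable polynomial. Work on determinant maximization under matroid constraints, such as \cite{MNST,BX}, controls the product of the singular values and not the least one. We know of no earlier dimension-free bound on $\sigma_{\min}$ that applies to every matroid. In combinatorics, a comparable step leads from Haxell's theorem on independent transversals \cite{Hax} to the theorem of Aharoni and Berger \cite{AB}.

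Our proof never averages over all the bases. The barrier functions of a stable polynomial assign a mass to each column, and we rescale the variables until a matroid inequality for these masses becomes tight. The matroid then splits into two minors. Each minor imposes one constraint on further rescaling, and we show that a certain Hessian has enough positive directions to pay for all minors of rank at least three. Minors of rank one or two are absorbed into the polynomial and decided afterwards by interlacing. Counting directions against constraints goes back to Beck and Fiala \cite{BF}, and second-order analysis of a potential is a familiar tool in discrepancy theory; see \cite{PV,LWZ}. The way in which we merge two columns is modelled on pivotal sampling \cite{DT}. In contrast with \cite{SS,Xie}, we do not obtain a polynomial time algorithm.

\subsection{Organization}
Section \ref{sec:pre} collects what we need about stable polynomials. Section \ref{sec:proof} proves the lower bounds in Theorems \ref{thm:main} and \ref{thm:norm}. Section \ref{sec:sharp} shows that they are sharp.

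\section{Preliminaries}\label{sec:pre}

\subsection{Notations and lemmas}

We write $z^T=\prod_{i\in T}z_i$ and $x(T)=\sum_{i\in T}x_i$ for a set $T$, and $\one$ is the all-ones vector. A nonzero real polynomial is \emph{real stable} if it does not vanish when all its variables have positive imaginary part. In one variable this means that it is real-rooted.

\begin{lemma}[see \cite{Wag}]\label{lem:closure}
If $H$ is symmetric and $H_i\succeq0$, then $\det(H+\sum_iz_iH_i)$ is real stable or zero. The class of polynomials that are real stable or zero is closed under
\begin{enumerate}[(i)]
\item giving a variable a real value, shifting it by a real number, scaling it by a positive number, or identifying two variables;
\item the operators $\sum_ic_i\partial_i$ with $c_i\geq0$;
\item the inversion $p\mapsto z_i\,p(\ldots,-1/z_i,\ldots)$, when $p$ is affine in $z_i$;
\item limits of sequences of bounded degree.
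\end{enumerate}
\end{lemma}

Let $\Omega(p)$ be the set of points \emph{above the roots} of $p$, that is, the real points $v$ such that $p(v+v')>0$ for all $v'\geq0$.

\begin{lemma}\label{lem:omega}
Let $p$ be real stable and $\Omega(p)\neq\emptyset$.
\begin{enumerate}[(i)]
\item $\Omega(p)$ is convex and is a connected component of $\{p\neq0\}$.
\item On $\Omega(p)$, each function $\partial_ip/p$ is nonnegative, and is nonincreasing in every variable.
\item If $\partial_ip\not\equiv0$, then $\partial_ip>0$ and $\partial_j\partial_ip/\partial_ip\leq\partial_jp/p$ on $\Omega(p)$, for all $j$.
\end{enumerate}
\end{lemma}

Part (i) is G\aa rding's theorem \cite{Gar}, because $\Omega(p)$ is an affine section of the hyperbolicity cone of the homogenization of $p$. Part (ii) is in \cite[Section 5]{MSS2}. Part (iii) follows from (ii): a zero of $\partial_ip$ in $\Omega(p)$ would force it to vanish on an orthant, and the inequality says that $\partial_j(\partial_ip/p)\leq0$.

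\subsection{Barrier functions and masses}

\begin{definition}
A \emph{state} on a finite set $E$ is a real stable polynomial
$$
p(z,\xi)=\sum_{S\subseteq E}p_S(\xi)\,z^{E\setminus S}
$$
such that $(\one,0)\in\Omega(p)$ and, for some integer $d$, every nonzero $p_S$ has degree $|S|+d$ and a positive leading coefficient. A set $S$ is \emph{good} if $p_S\not\equiv0$ and $p_S$ has no positive root. For $i\in E$ put
$$
t_i=\frac{\partial_ip}{p}(\one,0),\qquad \pi_i=1-t_i,\qquad y_i=\sqrt{t_i},\qquad x_i=\max\{0,1-y_i\}.
$$
We call $x_i$ the \emph{mass} of $i$, and $(\one,0)$ the \emph{base point}.
\end{definition}

A state $p'$ on $E'$ is a \emph{reduction} of $p$ if no element of $E\cap E'$ has a smaller mass in $p'$ than in $p$, and every good set $S'$ of $p'$ has a \emph{lift}, that is, a good set $S$ of $p$ that agrees with $S'$ on $E\cap E'$.

\begin{lemma}\label{lem:remove}
For every $i\in E$ there is a reduction of $p$ on $E\setminus\{i\}$. If $x_i=1$, the lifts contain $i$.
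\end{lemma}
\begin{proof}
If $t_i>0$, take $\partial_ip$ and use Lemma \ref{lem:omega}(iii). If $t_i=0$, then $p$ does not involve $z_i$, and we take $p$ itself.
\end{proof}

\subsection{Interlacing families}

We use the following fact \cite[Section 3]{MSS2}. If $f$ and $g$ have the same degree and positive leading coefficients, and all their convex combinations are real-rooted, then one of them has its largest root at most that of $f+g$.

\begin{lemma}\label{lem:interlace}
Let $p$ be a state, $L\subseteq E$, $S\subseteq E\setminus L$, $j\geq0$ and $v\in(0,\infty)^L$. If
$$\sum_{T\subseteq L,\ |T|=j}v^T\,p_{S\cup T}$$
is nonzero and has no positive root, then one of the sets $S\cup T$ in this sum is good.
\end{lemma}
\begin{proof}
Substitute $z_i=\zeta/v_i$ for $i\in L$ and extract the coefficient of $\zeta^{|L|-j}z^{E\setminus(L\cup S)}$. By Lemma \ref{lem:closure}, the sum is real-rooted or zero for every positive $v$. Fix $i\in L$ and separate the terms with $i\in T$ from the others. By the fact above, one of the two parts is nonzero and has no positive root. Letting $v_i$ tend to $0$ or $\infty$ shows that this part is again real-rooted for all positive values of the remaining weights. Repeat until one term is left.
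\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:norm}(a)}\label{sec:proof}

Say that $x\in[0,1]^E$ \emph{covers} a matroid on $E$ with rank function $r$ if
\begin{equation}\label{eq:cover}
x(E\setminus F)\geq r(E)-r(F)\qquad\mbox{for all }F\subseteq E.
\end{equation}
It is enough to check this for flats. Both lower bounds come from the following result.

\begin{theorem}\label{thm:state}
If the masses of a state cover a matroid, then some spanning set of the matroid is good.
\end{theorem}

The proof has two ingredients. The first is a pair of reductions that dispose of matroids of rank at most two. The second is a rescaling that makes progress when all ranks are at least three. Rank three is a borderline case, and for it we use the function
$$
h(x)=x+\frac{x^2}{5}-\frac{3x^3}{10}=\frac{31}{30}\,x-\frac{x(3x-1)^2}{30}.
$$
On $[0,1]$ we have $h'>0$ and $h(x)\leq\frac{31}{30}x$. Moreover $h(1)=\frac9{10}$, and $h(x)\geq x$ for $x\leq\frac23$.

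\subsection{Merging columns}

\begin{lemma}\label{lem:pair}
Let $1,2$ be two elements of a state.
\begin{enumerate}[(a)]
\item There is a reduction that replaces them by one new element $*$ of mass at least $\min\{1,x_1+x_2\}$. Good sets containing $*$ have lifts containing $1$ or $2$.
\item If $x_1,x_2\in(0,1)$ and $x_1+x_2\geq1$, there is a reduction that replaces them by one new element $*$ of mass at least $x_1+x_2-1$. Good sets containing $*$ have lifts containing both $1$ and $2$, and the other good sets have lifts containing one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
If one of the two masses is $0$ or $1$, then (a) follows from Lemma \ref{lem:remove}. So assume $x_1,x_2\in(0,1)$, normalize $p(\one,0)=1$, and write
$$p={\bf a}z_1z_2+{\bf b}_1z_1+{\bf b}_2z_2+{\bf c}.$$
Let $a,b_1,b_2,c$ be the values of these coefficients at the base point. By Lemma \ref{lem:omega}, $0\leq a\leq t_1t_2$. Also $b_i=t_i-a>0$ and $c=1-t_1-t_2+a$. Put
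$$R=\sqrt{b_1b_2},\qquad \varrho=\sqrt{b_1b_2-ac}=\sqrt{t_1t_2-a}.$$
Both are at most $y_1y_2$.

We first choose a boundary point $(-u_1,-u_2,\one,0)$ of $\Omega(p)$ with $u_1,u_2>-1$. If $c\leq0$, move $(z_1,z_2)$ from $(1,1)$ toward $(0,0)$ and stop at the first zero of $p$. Then $0\leq u_1u_2<1$. If $c>0$, this segment contains no zero, and we continue from $(0,0)$ along the ray $-U(\sqrt{b_2/b_1},\sqrt{b_1/b_2})$, $U\geq0$. There $p=aU^2-2RU+c$, so at the first zero
\begin{equation}\label{eq:U}
u_1u_2=U^2,\qquad c/U=R+\varrho,\qquad aU=R-\varrho .
\end{equation}

Set $\Lambda=\max\{1,u_1u_2\}$ and ${\bf b}=(\Lambda+u_1){\bf b}_1+(\Lambda+u_2){\bf b}_2$, and define
$$
p'=\begin{cases}(1-u_1u_2)\,{\bf a}\,z_*+{\bf b},& u_1u_2<1,\\ {\bf b}\,z_*+(u_1u_2-1)\,{\bf c},&u_1u_2\geq1.\end{cases}
$$
The first polynomial is obtained by applying a positive combination of $\partial_1$ and $\partial_2$ to $p$ and setting $z_1=z_2$ equal to a nonnegative multiple of $z_*$. Up to sign, the second is obtained in the same way if we invert $z_1,z_2$ before and $z_*$ afterwards. So $p'$ is real stable or zero. In both cases
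\begin{equation}\label{eq:difference}
p'|_{z_*=1}=\Lambda\,p(1,1,\cdot)-p(-u_1,-u_2,\cdot).
\end{equation}
Since $p$ is strictly increasing in $z_1$ and $z_2$ on $\Omega(p)$, the right side is positive at and above the base point. The coefficient of $z_*$ is nonnegative there; in the second case this uses $(0,0,\one,0)\in\Omega(p)$. Hence $p'$ is a state. At the base point, $p(-u_1,-u_2,\cdot)$ vanishes and has nonnegative partial derivatives. So by \eqref{eq:difference} no $t_j$ with $j\neq1,2$ increases. By Lemma \ref{lem:interlace}, $p'$ has lifts of the kind described in (a) if $u_1u_2<1$, and of the kind described in (b) if $u_1u_2\geq1$.

Suppose that $x_1+x_2\geq1$, that is, $y_1+y_2\leq1$. Then $c\geq2y_1y_2\geq R+\varrho$, so $U\geq1$. By \eqref{eq:U},
$$t_*=1-c+c/U^2=t_1+t_2+2\varrho/U\leq(y_1+y_2)^2 .$$
This proves (b).

If $u_1u_2\geq1$, then (a) is given by the state $\partial_*p'={\bf b}$, in which we regard $*$ as an element of mass $1$. Finally let $u_1u_2<1$. Then $\eta=1-x_1-x_2$ is positive by the previous paragraph, and we must show that $t_*=(1-u_1u_2)a\leq\eta^2$. With $\chi=x_1x_2$ we have $a-c=\eta^2-2\chi$, which settles the case $c\leq0$. If $c>0$, then \eqref{eq:U} gives $t_*=\eta^2-2\chi+2U\varrho$. Using $\varrho^2=(\eta+\chi)^2-a$ we find
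$$
\chi^2R^2-\varrho^2(c-\chi)^2=c\big(\chi^2a-\varrho^2(c-2\chi)\big)=c\,(c-2\chi-\chi\eta)^2\geq0 .
$$
Thus $\varrho c\leq\chi(R+\varrho)$, which says that $U\varrho\leq\chi$.
\end{proof}

The next lemma selects two elements at once. The extremal argument in its proof is the one used for sums of Bernoulli variables by Hoeffding \cite{Hoe} and Darroch \cite{Dar}.

\begin{lemma}\label{lem:two}
Let $p$ be a state and let $L\subseteq E$ have $b\geq3$ elements. If $\pi(L)\geq3-\frac1{b-1}$, then there is a reduction on $E\setminus L$ whose good sets have lifts containing at least two elements of $L$.
\end{lemma}

\begin{proof}
Let $q(\zeta,\cdot)$ be obtained from $p$ by setting $z_i=\zeta$ for $i\in L$. If $\deg_\zeta q\leq b-2$, the leading coefficient in $\zeta$ is the required reduction, by Lemmas \ref{lem:omega}(iii) and \ref{lem:interlace}. Otherwise let $p'$ be the coefficient of $\zeta^{b-2}$. It is real stable or zero, and Lemma \ref{lem:interlace} provides the lifts. We have to check positivity and the masses.

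For $s\in\R^\ell$, let $F_j(s)$ be the coefficient of $\zeta^{\ell-j}$ in $\prod_l(s_l+(1-s_l)\zeta)$. We claim that, for $\ell\geq2$,
\begin{equation}\label{eq:mode}
F_2(s)\geq F_1(s)\qquad\mbox{if all }s_l\leq1\mbox{ and }\textstyle\sum_ls_l\geq2-1/\ell .
\end{equation}
Fix the sum and minimize $F_2-F_1$ over the resulting compact set, choosing a minimizer with as many coordinates equal to $1$ as possible. When two coordinates vary with a fixed sum, $F_2-F_1$ is an affine function of their product. Hence the coordinates other than $1$ share one value $s_0$. If at least two coordinates equal $1$, then $F_1=0\leq F_2$. If exactly one does, then $s_0\geq1/\ell$ and $F_2-F_1=(1-s_0)^{\ell-2}(\ell s_0-1)$. If none does, then $s_0\geq2/(\ell+1)$ and $F_2-F_1=\ell s_0(1-s_0)^{\ell-2}(\frac{\ell+1}2s_0-1)$. This proves \eqref{eq:mode}.

Fix the variables other than $\zeta$ at or above the base point. Then $q$ has degree at least $b-1$ and all its roots are below $1$, so
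$$q(\zeta)=q(1)\prod_{l=1}^b\big(s_l+(1-s_l)\zeta\big),$$
where $s_l\leq1$, with equality at most once. Differentiating at $1$ and using Lemma \ref{lem:omega}(ii) gives $\sum_ls_l\geq\pi(L)$. Therefore \eqref{eq:mode} applies to each vector $s^{(l)}$ obtained by omitting $s_l$. If $s_l$ is the largest coordinate, then
$$F_2(s)=s_lF_1(s^{(l)})+(1-s_l)F_2(s^{(l)})\geq F_1(s^{(l)})=\prod_{j\neq l}(1-s_j)\sum_{j\neq l}\frac{s_j}{1-s_j}>0,$$
because $s_j/(1-s_j)\geq s_j$. So $p'$ is a state.

Now fix the other variables at the base point and let $j\in E\setminus L$. By stability, the rational function $\partial_jq/q$ of $\zeta$ has nonpositive imaginary part in the upper half-plane. It is also nonnegative on $[1,\infty)$. Hence it equals a constant plus $\sum_lm_l/(\zeta-\zeta_l)$, where $\zeta_l<1$ are the roots of $q$ and $m_l\geq0$. Its value at $1$ is $t_j$, so
$$t_jq-\partial_jq=\sum_l\frac{m_l}{1-\zeta_l}\cdot\frac{(\zeta-1)\,q(\zeta)}{\zeta-\zeta_l}.$$
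The coefficient of $\zeta^{b-2}$ in the $l$-th term is a nonnegative multiple of $F_2(s^{(l)})-F_1(s^{(l)})$. Thus $\partial_jp'\leq t_jp'$ at the base point.
\end{proof}

Together, these lemmas allow us to select two elements from a set whose mass is slightly less than two.

\begin{lemma}\label{lem:line}
The conclusion of Lemma \ref{lem:two} also holds for every $L\subseteq E$ with $x(L)<2$ and $\sum_{i\in L}h(x_i)\geq\frac{59}{30}$.
\end{lemma}

\begin{proof}
Put $\Delta=2-x(L)$ and $D=\sum_{i\in L}\max\{0,x_i-0.7\}$. On $[0.7,1]$ the cubic $63x^3-42x^2-83x+63$ is convex and its tangent at $0.92$ is positive. Hence $x(3x-1)^2/30\geq\frac37(x-0.7)$ there, and the hypothesis gives
\begin{equation}\label{eq:triangle}
\Delta+\tfrac37D\leq\tfrac1{10}.
\end{equation}
As long as two of the numbers $x_i$, $i\in L$, have sum at most $0.7$, replace them by their sum and merge the corresponding elements by Lemma \ref{lem:pair}(a). This does not change $\Delta$ or $D$. We end with numbers $\bar x_1,\ldots,\bar x_b$ that are lower bounds for the current masses, and any two of them have sum greater than $0.7$. So $b\leq5$, while \eqref{eq:triangle} excludes $b\leq2$. By Lemma \ref{lem:two} it suffices to prove that $\Pi:=\sum_i(1-(1-\bar x_i)^2)\geq3-\frac1{b-1}$.

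If $b=3$, the numbers $0.7-\bar x_i$ have sum $0.1+\Delta$, and their negative parts have sum $D$. Thus
$$3-\Pi\leq0.33+0.6\Delta+D^2+(0.1+\Delta+D)^2.$$
The right side is convex and is less than $\frac12$ at the vertices $(0,0)$, $(\frac1{10},0)$, $(0,\frac7{30})$ of the triangle \eqref{eq:triangle}.

If $b\in\{4,5\}$, write $\bar x_i=0.35+v_i$ with $v_1\geq\cdots\geq v_b$, and put $V=\sum_iv_i$. Then $\sum_iv_i^2\leq V^2$. This is clear if $v_b\geq0$, and otherwise it follows from $v_{b-1}+v_b>0$ and $v_{b-1}^2+v_b^2\leq2v_1v_2$. Hence $\Pi\geq0.5775\,b+1.3V-V^2$. For $b=4$ we have $V\in[0.5,0.6]$ and $\Pi\geq2.71>\frac83$. For $b=5$ we have $V\in[0.15,0.25]$ and $\Pi>\frac{11}4$.
\end{proof}

\subsection{Rescaling the variables}

We begin with an estimate in one variable. Let $\varphi$ be either the identity or $h$. For $x\in(0,1)$ put $y=1-x$, $t=y^2$, $\pi=1-t$, and
$$
\kappa=\frac12+\frac{y\,\varphi''(x)}{2\varphi'(x)},\qquad c=2t-1+\kappa\pi .
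$$
Let $\gamma=y/2$ if $\varphi$ is the identity and $x>2/3$, and let $\gamma=y$ otherwise. For $\rho\geq0$ define
\begin{equation}\label{eq:Psi}
d=1+c+\gamma+c^2\min\Big\{\rho,\frac1{2\pi}\Big\},\qquad \Psi=\frac\kappa d+\frac t{64}\big(\rho^2-\gamma^{-2}\big).
\end{equation}

\begin{lemma}\label{lem:scalar}
We have $d>0$. If $\varphi$ is the identity, then $\pi\Psi\geq x/4$, and $\pi\Psi\geq(1+x)/4$ when $x>2/3$. If $\varphi=h$, then $\pi\Psi\geq h(x)/3$.
\end{lemma}

\begin{proof}
Write $u=y\rho$, and note that $\pi=x(2-x)$. Since $1+c=2t+\kappa\pi$, the positivity of $d$ follows from the bounds on $\kappa$ below.

\emph{The identity.} Here $\kappa=\frac12$ and $c=(3t-1)/2$. If $y\geq\frac13$, then $|c|\leq y$ and $1+c\leq2y$, so $d\leq y(3+u)$. Since $1/(3+u)\geq(5-u)/16$,
$$\Psi\geq\frac{5-u}{32y}+\frac{u^2-1}{64}\geq\frac1{8y}-\frac{x^2}{64y^2}\geq\frac1{4(1+y)}=\frac x{4\pi}.$$
If $y<\frac13$, then $c^2/(2\pi)\leq(1-3t)/8$ and $t\leq y/3$, so $d\leq(5+7y)/8$. By convexity and $\pi\geq\frac89$,
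$$\Psi\geq\frac4{5+7y}-\frac1{16}\geq\frac6{11}-\frac1{16}+\frac12\Big(\frac13-y\Big)\geq\frac9{32}(2-y)\geq\frac{1+x}{4\pi}.$$

\emph{The function $h$.} Here $\kappa=f/g$ with $f=14-18x+9x^2$ and $g=20+8x-18x^2$. We have $\kappa>\frac13$, because $3f-g=22-62x+45x^2>0$. Put
$$a=\frac{1+c+y}{\kappa}=2x-x^2+\frac{(3-5x+2x^2)\,g}{f}.$$

Suppose first that $x\leq0.3$. Expanding gives
\begin{align*}
f\cdot(4.3+2x-7x^2-a)&=0.2-1.4x+8.7x^2+2x^3-18x^4\geq0.2-1.4x+7x^2>0,\\
g\cdot(1-2.6x-c)&=x^2(21.2-77.2x+45x^2)>0,\\
g\cdot(1.44\,y\kappa-1+2.6x)&=0.16-2.08x+77.68x^2-59.76x^3\geq0.16-2.08x+59x^2>0 .
\end{align*}
Also $c\geq1-\frac53\pi>0$. Hence $b=c^2/(y\kappa)$ is at most $1.44(1-2.6x)$. We have $d/\kappa\leq a+bu$, and $1/s\geq2s_0-s_0^2s$ for $s>0$. With $s_0=0.18$, minimizing over $u$ gives
\begin{align*}
\Psi&\geq2s_0-s_0^2a-16s_0^4b^2-\tfrac1{64}\\
&\geq0.344375-0.0324\,(4.3+2x-7x^2)-0.035\,(1-2.6x)^2\\
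&=0.170055+0.1172x-0.0098x^2\geq\tfrac16+0.12x .
\end{align*}
This suffices, because $3\pi(\frac16+0.12x)-h(x)=0.02x^2(1-3x)\geq0$.

Suppose next that $x>0.3$. With $s=x-0.4\in(-0.1,0.6)$,
$$f\cdot(5.35-3.5x-a)=0.452+3.06s+s^2(50.15-101.5s+45s^2)>0 .$$
In this range $h''<0$, so $\frac13<\kappa<\frac12$. If $c\geq0$, then $c\leq1-\frac32\pi\leq0.235$ and $c^2/(2\pi\kappa)\leq0.17$. If $c<0$, then $|c|\leq\frac53\pi-1\leq\frac23\pi$ and $c^2/(2\pi\kappa)\leq\frac53\pi-1$. Both bounds are at most $x-0.13$. Hence $d/\kappa\leq5.22-2.5x$. The quadratic $(5.22-2.5x)(0.183+0.134x)$ is everywhere less than $1$, so
$$\Psi\geq0.183+0.134x-\tfrac1{64}\geq\tfrac16+\tfrac{2}{15}x.$$
This suffices, because $3\pi(\frac16+\frac2{15}x)-h(x)=0.1x^2(1-x)\geq0$.
\end{proof}

For small $u\in\R^E$, the polynomial $p^u(z,\xi)=p\big((e^{u_i}z_i)_{i\in E},\xi\big)$ is a state with the same good sets as $p$. Denote its masses by $x_i(u)$.

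\begin{lemma}\label{lem:rescale}
Let $p$ be a state on $E\neq\emptyset$ with all masses in $(0,1)$. Let $E$ be partitioned into blocks $B$, each equipped with a function $\varphi_B$, and suppose that each block satisfies one of the following:
\begin{enumerate}[(i)]
\item $\varphi_B$ is the identity and $x(B)\geq4$;
\item $\varphi_B$ is the identity, $x(B)\geq3$, and $x_i>2/3$ for some $i\in B$;
\item $\varphi_B=h$ and $\sum_{i\in B}h(x_i)\geq3$.
\end{enumerate}
Put $X_B(u)=\sum_{i\in B}\varphi_B(x_i(u))$. Then there are arbitrarily small $u$ with $X_B(u)>X_B(0)$ for all $B$.
\end{lemma}

\begin{proof}
\emph{Step 1: derivatives.} Set $\xi=0$ and write $p=(z_i+s_i)\,\partial_ip$, where $s_i$ is a rational function of the other variables. Then $t_i(u)=z_i/(z_i+s_i)$ at $z=e^u$, and $s_i(\one)>0$. Near $\one$, the function $s_i$ is nondecreasing by Lemma \ref{lem:omega}(ii). It is concave, because the convex set $\Omega(p)$ is described there by $z_i>-s_i$. Evaluating at $z=\one$, put
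$$P_{ij}=\frac{\partial_js_i}{s_i}\geq0,\qquad Q_i(\alpha)=-\frac{\alpha^T(\nabla^2s_i)\,\alpha}{2s_i}\geq0 .$$
We have $P_{ii}=0$. For $i\neq j$, the number $-t_i\pi_iP_{ij}=\partial t_i/\partial u_j$ is a mixed derivative of $\log p(e^u)$, so
\begin{equation}\label{eq:reversible}
t_i\pi_iP_{ij}=t_j\pi_jP_{ji}.
\end{equation}
The function $s_i$ is fractional linear in $z_j$ with denominator $\partial_ip$, and $\partial_j\log\partial_ip=t_j-\pi_iP_{ij}$. Hence
\begin{equation}\label{eq:Qdiag}
Q_i(e_j)=P_{ij}(t_j-\pi_iP_{ij}).
\end{equation}

Differentiate along $u=\epsilon\alpha$ at $\epsilon=0$, and put $\beta=P\alpha$. The first two derivatives of $\log s_i$ are $\beta_i$ and $\sum_jP_{ij}\alpha_j^2-\beta_i^2-2Q_i(\alpha)$, and $t_i$ is the logistic function of $u_i-\log s_i$. For $i\in B$, let $\kappa_i,c_i,\gamma_i$ be the quantities defined before Lemma \ref{lem:scalar} for $\varphi_B$ and $x_i$, and let $g_i=\varphi_B'(x_i)y_i\pi_i/2>0$. The chain rule gives
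\begin{align}
\tfrac{d}{d\epsilon}\varphi_B(x_i)&=-g_i(\alpha_i-\beta_i),\label{eq:first}\\
\tfrac{d^2}{d\epsilon^2}\varphi_B(x_i)&=g_i\Big(\sum_jP_{ij}\alpha_j^2-\beta_i^2-2Q_i(\alpha)+c_i(\alpha_i-\beta_i)^2\Big).\label{eq:second}
\end{align}

\emph{Step 2: reduction to an eigenvalue count.} Let $J$ be the Jacobian matrix of $(X_B)_B$ at $0$. It suffices to find $\alpha,\alpha'$ with
\begin{equation}\label{eq:goal}
J\alpha=0,\qquad (J\alpha')_B+\tfrac12\alpha^T\nabla^2X_B(0)\,\alpha>0\quad\mbox{for all }B,
\end{equation}
for then $u=\epsilon\alpha+\epsilon^2\alpha'$ works for small $\epsilon$.

Join $i$ and $j$ if they lie in the same block or if $P_{ij}>0$. If $i$ and $j$ lie in different components of this graph, then $\partial t_i/\partial u_j$ is nonpositive near $0$ and vanishes at $0$, so its gradient vanishes at $0$ too. Thus \eqref{eq:goal} separates over the components, and we may assume that the graph is connected. Let $G$ be the number of blocks.

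If $J\alpha'>0$ for some $\alpha'$, take $\alpha=0$. Otherwise, by Gordan's alternative, $\nu^TJ=0$ for some nonzero $\nu\geq0$. Put $\omega_i=\nu_Bg_i$ for $i\in B$. By \eqref{eq:first},
\begin{equation}\label{eq:perron}
\omega^TP=\omega^T .
\end{equation}
By connectedness, every such $\nu$ is strictly positive. It follows that the left kernel of $J$ is spanned by $\nu$, since otherwise it would contain a nonzero nonnegative vector with a zero entry. So the range of $J$ is $\nu^\perp$, and $\ker J$ has codimension $G-1$. Consequently \eqref{eq:goal} is solvable provided that the quadratic form
$$\mathcal H(\alpha)=\sum_B\nu_B\,\alpha^T\nabla^2X_B(0)\,\alpha$$
is positive somewhere on $\ker J$. We show that $\mathcal H$ has at least $G$ positive eigenvalues.

\emph{Step 3: the count.} By \eqref{eq:second} and \eqref{eq:perron}, $\mathcal H=\mathcal H_0+\sum_i\omega_i\kappa_i\pi_i\beta_i^2\geq\mathcal H_0$, where
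$$\mathcal H_0(\alpha)=\sum_i\omega_i\Big((1+c_i)\alpha_i^2-2c_i\alpha_i\beta_i-2\pi_i\beta_i^2-2Q_i(\alpha)\Big).$$
By \eqref{eq:Qdiag} and \eqref{eq:perron}, the diagonal entries of this form are
\begin{equation}\label{eq:diag}
\mathcal H_0(e_j)=\omega_j(1+c_j-2t_j)=\omega_j\kappa_j\pi_j .
\end{equation}
Put $\rho_i=\sum_jP_{ij}/\gamma_j$. We have both
$$-2c_i\alpha_i\beta_i-2\pi_i\beta_i^2\leq\frac{c_i^2}{2\pi_i}\alpha_i^2\qquad\mbox{and}\qquad-2c_i\alpha_i\beta_i\leq c_i^2\rho_i\alpha_i^2+\sum_jP_{ij}\gamma_j\alpha_j^2 .$$
For each $i$ use the bound with the smaller coefficient of $\alpha_i^2$. Together with \eqref{eq:perron} this gives $\mathcal H_0(\alpha)\leq\sum_i\omega_id_i\alpha_i^2$, with $d_i$ as in \eqref{eq:Psi}. In the coordinates $\sqrt{\omega_id_i}\,\alpha_i$, all eigenvalues of $\mathcal H_0$ are therefore at most $1$. The number of positive ones is at least the trace, which equals $\sum_i\kappa_i\pi_i/d_i$ by \eqref{eq:diag}.

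The nonnegative matrix $P$ has spectral radius $1$ by \eqref{eq:perron}. By \eqref{eq:reversible} it is self-adjoint for the inner product with weights $t_i\pi_i$. Hence $\sum_it_i\pi_i\rho_i^2\leq\sum_it_i\pi_i\gamma_i^{-2}$, and
$$\sum_i\frac{\kappa_i\pi_i}{d_i}\geq\sum_i\pi_i\Psi_i .$$
By Lemma \ref{lem:scalar}, each block of type (i), (ii) or (iii) contributes at least $1$ to the last sum.
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:state}]
We prove a more general statement. Let $E$ be partitioned into nonempty blocks $B$, each carrying a matroid $\cM_B$ and a label, \emph{ordinary} or \emph{special}. The matroid of a special block must be simple and of rank $3$. Call a state \emph{feasible} if its masses cover $\cM_B$ for every ordinary block, and if every special block satisfies
\begin{equation}\label{eq:special}
\sum_{i\in B}h(x_i)\geq3,\qquad x(B\setminus L)\geq1\quad\mbox{for every flat $L$ of rank $2$}.
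\end{equation}
Increasing the masses preserves feasibility. We claim that a feasible state has a good set that spans every $\cM_B$.

We use lexicographic induction on the triple consisting of $|E|$, then $|E|$ minus the number of blocks, and then the number of ordinary blocks. If $E=\emptyset$, the empty set is good. In each of the following cases the claim follows from a smaller feasible instance. Blocks that become empty are discarded.

\begin{enumerate}[(1)]
\item \emph{An element $i\in B$ has mass $1$.} Remove it by Lemma \ref{lem:remove} and replace $\cM_B$ by the contraction $\cM_B/i$, labelled ordinary. If $B$ was ordinary, \eqref{eq:cover} is inherited. If $B$ was special, the contraction is loopless of rank $2$, its mass is at least $\frac{30}{31}(3-\frac9{10})>2$, and the inequalities for its flats of rank $1$ are in \eqref{eq:special}.

\item \emph{An element has mass $0$ or is a loop.} Remove it by Lemma \ref{lem:remove} and delete it from its matroid. By feasibility it is not a coloop, so the rank is unchanged. From now on all masses lie in $(0,1)$.

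\item \emph{An ordinary block has two parallel elements.} Merge them by Lemma \ref{lem:pair}(a). The inequalities \eqref{eq:cover} for flats clearly persist, except possibly when the new element $*$ has mass $1$ and $*\notin F$. In that case they follow from the inequality for the closure of $F\cup\{*\}$. From now on all the matroids are simple, and by feasibility none has rank $1$.

\item \emph{An ordinary block has rank $2$.} Its matroid is uniform, and a uniform matroid is covered as soon as the total mass is at least the rank. Take any two elements. If their masses add up to at most $1$, use Lemma \ref{lem:pair}(a) and give the new block the uniform matroid of rank $2$. Otherwise use Lemma \ref{lem:pair}(b) and the uniform matroid of rank $1$.

\item \emph{In an ordinary block, \eqref{eq:cover} is an equality for a flat $F\neq\emptyset,B$.} Split the block into the restriction $\cM_B|F$ and the contraction $\cM_B/F$, both ordinary. The contraction inherits \eqref{eq:cover}. For the restriction, subtract the equality for $F$ from the inequalities for the subsets of $F$. A set that spans both minors spans $\cM_B$.

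\item \emph{An ordinary block has rank $3$ and all its masses are at most $\frac23$.} Relabel it special. This is allowed because $h(x)\geq x$ on $[0,\frac23]$.

\item \emph{In a special block, $x(B\setminus L)=1$ for a flat $L$ of rank $2$.} Any two elements of $L$ and one element of $B\setminus L$ form a basis. Make $B\setminus L$ an ordinary block with the uniform matroid of rank $1$. If $x(L)\geq2$, make $L$ an ordinary block with the uniform matroid of rank $2$. Otherwise eliminate $L$ by Lemma \ref{lem:line}, which applies because $\sum_{i\in L}h(x_i)\geq3-\frac{31}{30}$.
\end{enumerate}

Now let $p$ be any feasible state. By case (2) we may assume that all $t_i<1$. We may also assume that $p_S(0)\neq0$ whenever $p_S\not\equiv0$. Indeed, for small $\epsilon>0$ the state $p(z,\xi+\epsilon)$ has this property, and its masses are at least those of $p$. A set that is good for it along a sequence $\epsilon\to0$ is good for $p$.

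Let $\mathcal K$ be the set of feasible states of the form
$$q=\sum_{S:\ p_S\not\equiv0}c_S\,p_S(\xi)\,z^{E\setminus S},\qquad c_S\geq0,$$
with $q(\one,0)=1$ and all $t_i\leq1$. It contains a multiple of $p$, and good sets of its members are good for $p$. The set $\mathcal K$ is compact. To see this, note that Lemma \ref{lem:omega} gives $0\leq(\prod_{i\in T}\partial_i)q(\one,0)\leq1$ for every $T\subseteq E$. This bounds the coefficients of $q(z,0)$, and hence the $c_S$. A limit of members is real stable, and it is at least $1$ above the base point because each member is. Finally, the masses depend continuously on $q$.

Put $X_B=x(B)$ for ordinary blocks and $X_B=\sum_{i\in B}h(x_i)$ for special blocks. Choose $q\in\mathcal K$ that maximizes $\sum_BX_B$. If none of the cases (1)--(7) applied to $q$, then $q$ would satisfy the hypotheses of Lemma \ref{lem:rescale}, and all its feasibility inequalities for nonempty proper flats would be strict. For a suitable small $u$, a multiple of $q^u$ would then lie in $\mathcal K$ and have a larger value of $\sum_BX_B$. So one of the cases applies to $q$, and the claim follows.
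\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
Let $\delta$ be the right side of \eqref{eq:main}. We may assume that $\delta>0$. Put $D=\delta W^{-2}$ and
$$p(z,\xi)=\det\big(A^TA-D+\xi I+(\lambda I+D)\,\diag(z)\big).$$
At the base point the matrix is $A^TA+\lambda I\succ0$, and $p_S$ is a positive multiple of $\det(A_S^TA_S-D_S+\xi I)$. So $p$ is a state. The $i$-th diagonal entry of $(A^TA+\lambda I)^{-1}$ is $(1-\tau_i)/\lambda$, whence
$$t_i=\Big(1+\frac{\delta}{\lambda w_i^2}\Big)(1-\tau_i),\qquad x_i\geq\frac{1-t_i}2\geq\frac12\Big(\tau_i-\frac\delta{\lambda w_i^2}\Big).$$
By the definition of $\delta$, the masses cover $\cM$. Theorem \ref{thm:state} gives a spanning set $S$ with $A_S^TA_S\succeq\delta W_S^{-2}$. This inequality passes to any basis contained in $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}(a)]
We may assume that $\theta<1/2$ and, after restricting $\cM$ to the support of $\mu$, that $\mu>0$. Apply \eqref{eq:main} to the columns $\sqrt{\mu_i}\,a_i$ with weights $w_i=\mu_i^{-1/2}$. Their ridge leverage scores are at least $\mu_i/(\theta+\lambda)$, and $k-r(F)\leq\sum_{i\notin F}\mu_i$ for all $F$. So some basis satisfies
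\begin{equation}\label{eq:last}
\sigma_{\min}(A_S)^2\geq\lambda\Big(\frac1{\theta+\lambda}-2\Big).
\end{equation}
For $\lambda=\sqrt{\theta/2}-\theta$ the right side equals $(1-\sqrt{2\theta})^2$.
\end{proof}

\section{Sharpness of the estimates}\label{sec:sharp}

We construct a partition matroid in which every basis contains a long chain of overlapping columns.

\begin{proof}[Proof of Theorem \ref{thm:norm}(b)]
Take integers $N>1/\theta$ and $\ell\geq1$, and put $\vartheta=\theta-1/N$. Consider the rooted tree of depth $\ell$ in which every internal vertex has $N$ children, and let $(e_v)$ be orthonormal vectors indexed by its vertices. To each internal vertex $v$ attach the group of $2N$ unit vectors
$$\sqrt\vartheta\,e_v\pm\sqrt{1-\vartheta}\,e_{v'},\qquad v'\mbox{ a child of }v .$$
These vectors are the columns of $A$. The bases of $\cM$ contain one column from each group, and $\mu_i=1/(2N)$ for all $i$. In $\sum_i\mu_ia_ia_i^T$ the off-diagonal terms cancel, and each diagonal entry is at most $\vartheta+(1-\vartheta)/N\leq\theta$.

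A basis $S$ selects one child of every internal vertex, so it determines a path $v_0,\ldots,v_\ell$ from the root to a leaf. Add the $\ell$ columns along this path, with signs chosen so that the two contributions at each of $v_1,\ldots,v_{\ell-1}$ have opposite signs. The sum has squared norm $1+(\ell-1)(\sqrt{1-\vartheta}-\sqrt\vartheta)^2$. Therefore
$$\sigma_{\min}(A_S)^2\leq\big(\sqrt{1-\vartheta}-\sqrt\vartheta\big)^2+\frac1\ell .$$
Taking $N$ and $\ell$ large proves the first inequality. The second follows from
$$\sqrt{1-\theta}-\sqrt\theta=\frac{1-2\theta}{\sqrt{1-\theta}+\sqrt\theta}\leq\frac{\sqrt2\,(1-2\theta)}{1+\sqrt{2\theta}}=\sqrt2\,\big(1-\sqrt{2\theta}\big).\qedhere$$
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem \ref{thm:main}]
Suppose that \eqref{eq:main} held with a constant $C<2$ in place of $2$; we may assume $C>0$. Then so would \eqref{eq:last}. For $\theta=1/2$ and a small fixed $\lambda$, this would bound $\sigma_{\min}(A_S)$ below by a positive number depending only on $C$. That contradicts Theorem \ref{thm:norm}(b).
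\end{proof}

\end{document}
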